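\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Wra}{Wra}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}[g]}
\newcommand{\ox}{\overline{x}}
\newcommand{\ux}{\underline{x}}

\title{A short proof of consensus under\\ discontinuous strictly increasing protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Lu and Chen studied the protocol $\dot x=-Lg(x)$, where $L$ is the
Laplacian of a fixed weighted directed graph and $g$ is strictly increasing
with locally finitely many jumps. They proved that consensus is reached from
every initial value exactly when the graph has a spanning tree, and that the
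limit is a weighted average of the initial states of the roots. They also
proved that the limit is attained in finite time if the graph is strongly
connected and $g$ jumps at the limit. We give a short elementary proof of this
theorem, valid for every strictly increasing $g$ and all Filippov solutions.
Both convergence statements come from one inequality for one piecewise linear
function, with no invariance principle, generalized gradient or spectral
estimate. We also prove their almost sure consensus theorem for switching
graphs that are $\delta$-scrambling infinitely often, with independent,
identically distributed durations that are independent of the graphs. Their
bounds on the weights and on the slope of $g$ are not needed.

\bigskip
\noindent{\bf Key words:} multiagent systems, consensus, discontinuous protocol,
finite time convergence, switching
\end{abstract}

\section{Introduction}

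In a consensus problem, agents that hear only from their neighbors in a network
have to arrive at a common state. The basic questions are which networks allow
this, what the common state is, and whether it is reached in finite time. The
standard model in continuous time is the linear protocol
\[
\dot x_i=\sum_{j=1}^n w_{ij}(x_j-x_i),\qquad i=1,\dots,n,
\]
where $w_{ij}\ge0$ measures the influence of agent $j$ on agent $i$; see
Olfati-Saber \& Murray (2004) and Moreau (2004).

When the states are observed through a strictly increasing function $g$, the
protocol becomes
\begin{equation}\label{protocol}
\dot x_i=\sum_{j=1}^n w_{ij}\,[g(x_j)-g(x_i)],\qquad i=1,\dots,n.
\end{equation}
Liu, Chen, \& Lu (2009) studied continuous protocols of this type. Liu, Lu, \&
Chen (2015) allowed $g$ to have locally finitely many jumps. Their main
theorem, Theorem~\ref{thmFixed} below, says that a spanning tree is necessary
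and sufficient for consensus, and identifies the consensus value $c$. It also
gives finite time convergence when the graph is strongly connected and $g$
jumps at $c$. They obtain convergence from Clarke gradients, set-valued Lie
derivatives and a nonsmooth invariance principle, applied to
$\max_i x_i-\min_i x_i$. For finite time convergence they use a second Lyapunov
function, built from a primitive of $g$, and the spectral gap of a symmetrized
Laplacian.

Wei, Yi, Sandberg, \& Johansson (2016, Theorem III.4) later treated monotone
functions that may have flat pieces, such as quantizers, on graphs with a
spanning tree. The states then approach a set that can be larger than the
consensus set. Their proof has five steps and uses the same nonsmooth tools.

A different method was introduced by Hendrickx \& Tsitsiklis (2013) for
time-varying linear protocols. They sort the states, give them geometric
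weights, and show that the partial sums are monotone. They assume cut balance:
the influences in the two directions across any cut are comparable. This fails
for every graph that has a spanning tree but is not strongly connected, since
edges leave its set of roots and none enter it.

In this paper, we prove the theorem of Liu, Lu and Chen by cutting off the sum
of Hendrickx and Tsitsiklis at the level $c$. With
$x_{[1]}\ge\dots\ge x_{[n]}$ the sorted states and $\rho>0$ small, we use
\begin{equation}\label{V}
V(x)=\sum_{k=1}^n\rho^k\max\{x_{[k]}-c,\,0\}.
\end{equation}
Since $c$ is at all times an average of the states of the roots, some root
always lies at or below $c$. A path from that root to the highest agent crosses
every gap between the agents above $c$, and this takes the place of cut
balance. A single edge of the path pulls $V$ down faster than all edges
together push it up (Lemma~\ref{lemKey}). Integrating this inequality proves
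convergence to $c$, for roots and followers together, and it proves finite time
convergence as well. The only nonsmooth calculus involved is the derivative of
a maximum of finitely many functions.

The remaining ideas are taken from Liu, Lu, \& Chen (2015) and are proved again
here. They are the monotonicity of the extreme states, the conserved average,
the use of a jump at $c$ to get a uniform rate, and the initial values that
show necessity. Their estimate for scrambling graphs also gives a short proof
of their theorem on random switching, with two of its hypotheses removed.

Section~\ref{secPre} fixes the notation. Section~\ref{secMain} contains the key
inequality and the theorems, Section~\ref{secBlink} an application, and
Section~\ref{secEnd} the conclusion. The theorems are deduced in the two
appendices.

\section{Preliminaries}\label{secPre}

We quote three textbook results. The Perron--Frobenius theorem defines the
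consensus value, Filippov's theorem shows that solutions exist, and the
Borel--Cantelli lemma is used for random switching.

\subsection{Graph theory and matrix theory}

A weighted directed graph on $\{1,\dots,n\}$ is given by weights $w_{ij}\ge0$
with $w_{ii}=0$. It has an edge $j\to i$ when $w_{ij}>0$. Its Laplacian $L$ is
defined by $(Lv)_i=\sum_j w_{ij}(v_i-v_j)$. A {\em root} is a vertex from which
every vertex can be reached by a directed path. The graph has a {\em spanning
tree} if it has a root, and is {\em strongly connected} if all vertices are
roots.

Suppose that there is a root. A vertex with a path to a root is itself a root,
so no edge enters the set of roots, and this set induces a strongly connected
subgraph. By the Perron--Frobenius theorem, the Laplacian of a strongly
connected graph has a unique left null vector with positive entries summing to
one. Extending the vector of the root subgraph by zeros, we get
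$\xi\in\mathbb R^n$ with
\begin{equation}\label{xi}
\xi^\top L=0,\qquad \sum_i\xi_i=1,\qquad
\xi_i>0\text{ at roots},\qquad \xi_i=0\text{ elsewhere}.
\end{equation}

\begin{definition}
The {\em weighted root average} of $x\in\mathbb R^n$ is $\Wra(x,L)=\xi^\top x$.
\end{definition}

\begin{definition}
Let $\delta>0$. A graph is {\em $\delta$-scrambling} if for all $p\ne q$ we
have $w_{pq}\ge\delta$, or $w_{qp}\ge\delta$, or
$\min\{w_{pj},w_{qj}\}\ge\delta$ for some $j$. It is {\em scrambling} if this
holds for some $\delta>0$.
\end{definition}

\subsection{Nonsmooth analysis}

Throughout, $g:\mathbb R\to\mathbb R$ is strictly increasing, and
$\K(s)=[g(s^-),g(s^+)]$. These intervals are strictly ordered:
\begin{equation}\label{order}
s<s',\quad \gamma\in\K(s),\quad \gamma'\in\K(s')
\quad\Longrightarrow\quad \gamma<\gamma'.
\end{equation}

\begin{definition}\label{defSol}
A {\em solution} of \eqref{protocol} is a locally absolutely continuous
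function $x(t)$ such that, for almost every $t$, there are
$\gamma_j\in\K(x_j(t))$, $j=1,\dots,n$, with
\begin{equation}\label{incl}
\dot x_i=\sum_{j=1}^n w_{ij}(\gamma_j-\gamma_i),\qquad i=1,\dots,n.
\end{equation}
The system {\em achieves consensus} from an initial value if, for every
solution on $[0,\infty)$ starting there, all $x_i(t)$ tend to a common limit.
\end{definition}

Every Filippov solution is a solution in this sense. Indeed, the Filippov set
at $x$ lies in the image under $-L$ of the box
$\prod_j[g(x_j-\varepsilon),g(x_j+\varepsilon)]$ for every $\varepsilon>0$, and
these compact convex boxes decrease to $\prod_j\K(x_j)$. A measurable, locally
bounded vector field on $\mathbb R^n$ has a Filippov solution from every
initial value, and a bounded maximal solution is defined for all $t\ge0$
(Filippov, 1988, \S7).

\begin{remark}
The functions of the class $\mathcal A$ in Liu, Lu, \& Chen (2015) increase
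strictly between locally finitely many upward jumps. Such a function is
strictly increasing once its value at each jump is chosen between the one-sided
limits. This choice does not affect the Filippov solutions, so our setting
contains theirs.
\end{remark}

The following fact is standard.

\begin{lemma}\label{lemMax}
Let $f_1,\dots,f_N$ be locally absolutely continuous on an interval. Then so is
$f=\max_\nu f_\nu$, and for almost every $t$ we have $\dot f(t)=\dot f_\nu(t)$
for {\em every} $\nu$ with $f_\nu(t)=f(t)$.
\end{lemma}

\begin{proof}
The first claim follows from $|f(t)-f(s)|\le\sum_\nu|f_\nu(t)-f_\nu(s)|$. At
almost every interior point $t$, all of $f,f_1,\dots,f_N$ are differentiable.
If $f_\nu(t)=f(t)$, the nonnegative function $f-f_\nu$ has a minimum at $t$, so
its derivative vanishes there.
\end{proof}

\subsection{Probability theory}

The second Borel--Cantelli lemma states that if the events $A_k$ are
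independent and $\sum_k\Prb\{A_k\}=\infty$, then almost surely infinitely many
of them occur (Durrett, 2005).

\section{Consensus analysis}\label{secMain}

\subsection{Consensus in networks with fixed topology}

For a solution $x(t)$, write $\ox(t)=\max_i x_i(t)$ and $\ux(t)=\min_i x_i(t)$.

\begin{lemma}\label{lemShrink}
On any graph, $\ox$ is nonincreasing and $\ux$ is nondecreasing. In particular,
Filippov solutions are bounded and extend to $[0,\infty)$.
\end{lemma}

\begin{proof}
At a given time, let $\gamma_p$ be the largest and $\gamma_q$ the smallest of
the numbers $\gamma_j$ in \eqref{incl}. By \eqref{order}, $x_p=\ox$ and
$x_q=\ux$. By Lemma~\ref{lemMax}, almost everywhere,
\begin{equation}\label{extreme}
\frac{d\ox}{dt}=-\sum_j w_{pj}(\gamma_p-\gamma_j)\le0,\qquad
\frac{d\ux}{dt}=\sum_j w_{qj}(\gamma_j-\gamma_q)\ge0.
\end{equation}
Both functions are locally absolutely continuous, so they are monotone.
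\end{proof}

We now come to the key inequality. Suppose that $n\ge2$ and that the graph has
a root. Let $a$ be the smallest positive weight, and put
\[
b=\sum_{i,j}w_{ij},\qquad \rho=\frac{a}{2b}\le\frac12,\qquad
\kappa=\frac a2\,\rho^{\,n-1}.
\]

\begin{lemma}\label{lemKey}
Let $c\in\mathbb R$ and $\theta\in\K(c)$, and define $V$ by \eqref{V}. Along
any solution, $V$ is locally absolutely continuous. At almost every time at
which some root $r$ satisfies $\gamma_r\le\theta<\max_i\gamma_i$, we have
\[
\dot V\le-\kappa\,\big(\max_i\gamma_i-\theta\big).
\]
\end{lemma}

\begin{proof}
Since the weights $\rho^k$ are positive and decreasing, $V(x)$ is the maximum
of the affine functions $\sum_{k=1}^m\rho^k(x_{i_k}-c)$ over all lists
$(i_1,\dots,i_m)$ of distinct vertices, $0\le m\le n$. So Lemma~\ref{lemMax}
applies to $V(x(t))$.

Fix a time as in the statement at which \eqref{incl} and the conclusion of
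Lemma~\ref{lemMax} hold. Number the vertices so that
\[
\gamma_1\ge\dots\ge\gamma_m>\theta\ge\gamma_{m+1}\ge\dots\ge\gamma_n .
\]
Then $1\le m<r$, and \eqref{order} gives
$x_1\ge\dots\ge x_m\ge c\ge x_{m+1}\ge\dots\ge x_n$. Thus the list
$(1,\dots,m)$ attains the maximum. Put $e_i=\gamma_1-\gamma_i$, so that
$0=e_1\le\dots\le e_n$. Then
\begin{equation}\label{twoSums}
\dot V=\sum_{i\le m}\rho^i\dot x_i
=\sum_{i\le m}\sum_j w_{ij}\,\rho^ie_i-\sum_{i\le m}\sum_j w_{ij}\,\rho^ie_j .
\end{equation}
Choose $k\in\{1,\dots,m\}$ to maximize $\rho^ke_{k+1}$, and call the maximum
$E$.

For each $i\le m$ we have $\rho^ie_i\le\rho E$: for $i=1$ because $e_1=0$, and
otherwise by the definition of $E$. So the first double sum in \eqref{twoSums}
is at most $b\rho E=aE/2$.

A path from the root $r>k$ to the vertex $1$ contains an edge $j\to i$ with
$i\le k<j$. This edge contributes at least $a\rho^ke_{k+1}=aE$ to the second
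double sum, all of whose terms are nonnegative. Hence
\[
\dot V\le-\frac a2E\le-\frac a2\,\rho^me_{m+1}\le-\kappa(\gamma_1-\theta).
\qedhere
\]
\end{proof}

This lemma yields the main theorem of Liu, Lu, \& Chen (2015, Theorem 1), for
all strictly increasing $g$.

\begin{theorem}\label{thmFixed}
Let $g$ be strictly increasing. System \eqref{protocol} achieves consensus from
every initial value if and only if its graph has a spanning tree. In that case,
along every solution, each $x_i(t)$ tends to $c=\Wra(x(0),L)$. If the graph is
strongly connected and $g$ is discontinuous at $c$, then
$x_1(t)=\dots=x_n(t)=c$ from some finite time on.
\end{theorem}

\noindent{\em Proof.} See Appendix~\ref{appFixed}.

\medskip
The two convergence statements correspond to the two endpoints of $\K(c)$. A
root at or below $c$ allows $\theta=g(c^+)$ in Lemma~\ref{lemKey}. In a
strongly connected graph there is a root strictly below $c$ until consensus is
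reached. This allows $\theta=g(c^-)$, so $V$ falls at a rate of at least
$\kappa$ times the jump. A spanning tree alone does not give finite time
convergence.

\begin{example}
Take two vertices and the single edge $1\to2$, of weight $1$. Let $g(s)=s$ for
$s<0$ and $g(s)=s+1$ for $s\ge0$. Then $x(t)=(0,e^{-t})$ is a Filippov
solution, with $\gamma=(1,1+e^{-t})$. The function $g$ jumps at $c=0$, but
$x_2$ never reaches $0$.
\end{example}

\subsection{Consensus in networks with randomly switching topologies}

Let $0=t_0<t_1<\cdots$ be random times, and let $L^0,L^1,\dots$ be the
Laplacians of random graphs with weights $w^k_{ij}$. Consider
\begin{equation}\label{switch}
\dot x_i=\sum_{j=1}^n w^k_{ij}\,[g(x_j)-g(x_i)],\qquad t\in[t_k,t_{k+1}),
\end{equation}
with solutions understood as in Definition~\ref{defSol}.

\begin{assumption}\label{asm}
The durations $\Delta t_k=t_{k+1}-t_k$ are independent and identically
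distributed, and the sequence $\{\Delta t_k\}$ is independent of the sequence
$\{L^k\}$.
\end{assumption}

\begin{theorem}\label{thmSwitch}
Let $g$ be strictly increasing and let Assumption~\ref{asm} hold. Suppose that,
for some $\delta>0$, almost surely infinitely many of the graphs are
$\delta$-scrambling. Then almost surely system \eqref{switch} achieves
consensus from every initial value.
\end{theorem}

\noindent{\em Proof.} See Appendix~\ref{appSwitch}.

\medskip
Theorem 2 of Liu, Lu, \& Chen (2015) assumes in addition that the $L^k$ are
uniformly bounded and that the difference quotients of $g$ have a positive
lower bound. Their corollary for independent graphs carries over too.

\begin{corollary}\label{corIID}
Let $g$ be strictly increasing and let Assumption~\ref{asm} hold. If the graphs
are independent, identically distributed, and scrambling with positive
probability, then almost surely \eqref{switch} achieves consensus from every
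initial value.
\end{corollary}

\begin{proof}
For some integer $N\ge1$, each graph is $(1/N)$-scrambling with the same
positive probability. Apply the Borel--Cantelli lemma and
Theorem~\ref{thmSwitch}.
\end{proof}

\section{Application to the generalized blinking model}\label{secBlink}

In the generalized blinking model of Liu, Lu, \& Chen (2015), a fixed, possibly
empty set of edges is always present. Each other directed edge is present with
probability $p>0$, independently over edges and time intervals, and has a fixed
positive weight when present. The durations satisfy Assumption~\ref{asm}. Each
graph is complete, and so scrambling, with probability at least $p^{n(n-1)}$.
By Corollary~\ref{corIID}, their conclusion of almost sure consensus in this
model holds for every strictly increasing $g$.

\section{Conclusion}\label{secEnd}

For strictly increasing $g$ and a fixed graph with a spanning tree, one
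estimate for the function \eqref{V} proves convergence to the weighted root
average. The same estimate gives finite time convergence when the graph is
strongly connected and $g$ jumps at that average. The constants are explicit,
but $\kappa$ is very small when $n$ is large. The spectral argument of Liu, Lu
and Chen can therefore give a much better numerical bound on the settling time.

\section*{References}
\begin{description}

\item Durrett, R. (2005). {\it Probability: Theory and Examples}, 3rd ed.
Belmont, CA: Duxbury Press.

\item Filippov, A. F. (1988). {\it Differential Equations with Discontinuous
Righthand Sides}. Dordrecht: Kluwer.

\item Hendrickx, J. M., \& Tsitsiklis, J. N. (2013). Convergence of
type-symmetric and cut-balanced consensus seeking systems. {\it IEEE
Transactions on Automatic Control}, 58, 214--218. Extended version:
arXiv:1102.2361.

\item Liu, B., Lu, W., \& Chen, T. (2015). Consensus in continuous-time
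multiagent systems under discontinuous nonlinear protocols. {\it IEEE
Transactions on Neural Networks and Learning Systems}, 26, 290--301. Theorem
numbers refer to arXiv:1311.5956 (2013).

\item Liu, X., Chen, T., \& Lu, W. (2009). Consensus problem in directed
networks of multi-agents via nonlinear protocols. {\it Physics Letters A}, 373,
3122--3127.

\item Moreau, L. (2004). Stability of continuous-time distributed consensus
algorithms. {\it 43rd IEEE Conference on Decision and Control}, 3998--4003.

\item Olfati-Saber, R., \& Murray, R. M. (2004). Consensus problems in networks
of agents with switching topology and time-delays. {\it IEEE Transactions on
Automatic Control}, 49, 1520--1533.

\item Wei, J., Yi, X., Sandberg, H., \& Johansson, K. H. (2016). Nonlinear
consensus protocols with applications to quantized systems. arXiv:1604.03592.
See also their paper Nonlinear consensus protocols with applications to
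quantized communication and actuation, {\it IEEE Transactions on Control of
Network Systems}, 6(2), 2019.

\end{description}

\appendix

\section{Proof of Theorem \ref{thmFixed}}\label{appFixed}

The case $n=1$ is trivial, so let $n\ge2$.

\medskip
{\em Sufficiency and the consensus value.} By \eqref{xi},
$\xi^\top\dot x=-\xi^\top L\gamma=0$ almost everywhere, so $\xi^\top x(t)=c$
for all $t$. Hence at every time $\ox\ge c$, and some root $r$ has $x_r\le c$.
For this root, $\gamma_r\le g(c^+)$.

Let $T$ be any time with $\ox(T)>c$. By Lemma~\ref{lemShrink} and
\eqref{order},
\[
\max_i\gamma_i\ge g(\ox(T)^-)>g(c^+)\qquad\text{almost everywhere on }[0,T].
\]
So Lemma~\ref{lemKey} applies on $[0,T]$ with $\theta=g(c^+)$. Integrating, and
using $V\ge0$, we get
\begin{equation}\label{final}
\kappa\,T\,\big[g(\ox(T)^-)-\theta\big]\le V(x(0)).
\end{equation}
Given $\varepsilon>0$, if $\ox(T)>c+\varepsilon$ then the bracket is at least
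$g(c+\varepsilon)-g(c^+)>0$, so \eqref{final} bounds $T$. Therefore
$\ox(t)\to c$. The function $-x(t)$ solves \eqref{protocol} with the strictly
increasing function $s\mapsto-g(-s)$ in place of $g$, so $\ux(t)\to c$ as well.

\medskip
{\em Finite time convergence.} Let the graph be strongly connected, so that all
$\xi_i$ are positive, and let $J=g(c^+)-g(c^-)>0$. Suppose that $\ox(T)>c$. At
each time in $[0,T]$ we have $\ox>c=\xi^\top x$, so some vertex $r$ has
$x_r<c$. This vertex is a root, and $\gamma_r<g(c^-)$. Thus \eqref{final} also
holds with $\theta=g(c^-)$, and gives $T\le V(x(0))/(\kappa J)$. For all $t$
beyond this bound, $\ox(t)=c=\xi^\top x(t)$, which forces $x_i(t)=c$ for
every $i$.

\medskip
{\em Necessity.} Suppose that there is no root. Choose a vertex $v$ that
reaches as many vertices as possible, counting itself. Let $A$ be the set of
vertices that reach $v$, and $B$ the set of vertices that $v$ does not reach.
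Both sets are nonempty, and no edge enters either of them from outside. They
are disjoint, since a vertex in both would reach more vertices than $v$.

Start with $x_i(0)=0$ on $A$ and $x_i(0)=1$ elsewhere. The restrictions of any
solution to $A$ and to $B$ solve the protocol on the induced subgraphs. By
Lemma~\ref{lemShrink} they stay equal to $0$ and $1$, so consensus fails.
\hfill$\square$

\section{Proof of Theorem \ref{thmSwitch}}\label{appSwitch}

Choose $\tau>0$ with $\Prb\{\Delta t_0>\tau\}>0$. For each fixed infinite set
$S$ of indices, the Borel--Cantelli lemma gives
$\sum_{k\in S}\Delta t_k=\infty$ almost surely. The graphs are independent of
the durations, so by Fubini's theorem the same holds when $S$ is the set of
indices of the $\delta$-scrambling graphs. Fix an outcome for which it holds.
Then $t_k\to\infty$, and the $\delta$-scrambling intervals have infinite total
length.

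Take any solution. By Lemma~\ref{lemShrink}, applied on each interval, $\ux$
increases to a limit $\alpha$ and $\ox$ decreases to a limit $\beta\ge\alpha$.
Suppose that $\alpha<\beta$, and put $h=g(\beta^-)-g(\alpha^+)>0$. With $p,q$
as in \eqref{extreme}, almost everywhere on $[t_k,t_{k+1})$ we have
$\gamma_p-\gamma_q\ge h$ and
\[
\frac{d}{dt}(\ox-\ux)
=-\sum_j\big[w^k_{pj}(\gamma_p-\gamma_j)+w^k_{qj}(\gamma_j-\gamma_q)\big].
\]
Every bracket is nonnegative. If the graph is $\delta$-scrambling, one bracket
is at least $\delta(\gamma_p-\gamma_q)\ge\delta h$: take $j=q$, $j=p$, or the
common neighbor, according to the three cases of the definition. So the
nonnegative, nonincreasing function $\ox-\ux$ falls at rate at least $\delta h$
on intervals of infinite total length, which is impossible. Hence
$\alpha=\beta$, and every $x_i(t)$ tends to this value. \hfill$\square$

\end{document}
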